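\documentclass[12pt]{article}
\usepackage{amsmath}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PV}{\mathrm{P}\!\!}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nobreak\noindent}
\begin{document}

\title{An Elementary Derivation of the Hydrodynamical
       Parametric Correlations at a Hard Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linearized hydrodynamical approximation to Dyson's Brownian motion,
with equilibrium density $D/\sqrt x$ on the half-line, Eriksen and Chen
expressed the parametric level correlator and the variance of a linear
statistic as Laplace transforms. We give a short proof of these formulas
within the same approximation. The relaxation modes are boundary values of one
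entire function obeying a first order differential equation, and their
completeness reduces to two linear equations in two unknowns. The argument
also yields the equal time correlator and the uniqueness of the solution. The
variance formula holds whenever the double integral defining the variance
converges absolutely.
\end{abstract}

\head{1 Introduction.}
Consider $N$ levels $x_j\geq0$ distributed with the weight $\e^{-\beta W}$,
where
\begin{equation}
W=\sum_j u(x_j)-\sum_{j<k}\ln|x_j-x_k|
\end{equation}
and $u$ is a confining potential. For a wide class of potentials the mean
density behaves as $D/\sqrt x$ near the ``hard edge'' $x=0$. Dyson
\cite{Dyson} models an external perturbation by letting the levels diffuse in
the potential $W$, at temperature $1/\beta$ and with friction $\gamma$, for a
``time'' $\tau$ proportional to the square of the perturbation. In his
hydrodynamical approximation the density obeys, to leading order in $N$,
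\begin{equation}
\gamma\,\partial_\tau\sigma=\partial_x(\sigma\,\partial_x\Psi),\qquad
\Psi=u(x)-\int dy\,\sigma(y,\tau)\ln|x-y|.
\label{hydro}
\end{equation}

In the bulk of the spectrum the linearized form of Eq.~(\ref{hydro}) is
translation invariant. Beenakker and Rejaei \cite{BR} solved it there and
recovered the universal correlator of \cite{SA}. The hard edge was treated by
Eriksen and Chen \cite{EC}, and theirs is the only derivation of the result
that we know. They unfold the half-line, reach an Airy equation with a point
source by a Fourier transform, and fit the initial condition by inverting a
sine transform and a Hankel transform. The modes are then verified with the
help of generalized functions. The initial condition, due to Beenakker
\cite{Been}, needs a further calculation. The hard edge results of
\cite{Macedo,FNH} concern a different dynamics, in which it is $\sqrt{x_j}$
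that has constant friction. Densities with two soft edges are treated by
complex characteristics in \cite{MTW}.

In this paper we prove the result of \cite{EC} without these steps. We write
down the modes from a first order equation, Eq.~(\ref{ode}). That equation
implies, in three lines, an identity, Eq.~(\ref{key}), which replaces both the
inversion theorems and the separate calculation of the initial condition.
Bessel functions appear only in Appendix~A, where the answer is put into the
notation of \cite{EC}. As in \cite{EC}, the hydrodynamical approximation and
its linearization are the starting point; we do not derive them from the $N$
particle dynamics.

Two devices are borrowed from the theory of water waves \cite{Lewy,FL}: seeking
a mode as the imaginary part of an analytic function, and turning its boundary
condition into a differential equation. The first was used in \cite{KKMS} for
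the operator $\Lambda$ below, without the weight $\sqrt x$. The maximum
principle that gives uniqueness is standard.

\head{2 Linearization.}
Put $\sigma=D/\sqrt x+\rho$ and $t=D\tau/\gamma$. To first order in $\rho$,
Eq.~(\ref{hydro}) is
\begin{equation}
\partial_t\rho=-\partial_xJ,\qquad
J=\frac1{\sqrt x}\,\PV\int_0^\infty dy\,\frac{\rho(y,t)}{x-y},
\label{lin}
\end{equation}
with no flux at $0$ or $\infty$. We work with the excess number of levels
$n(x,t)=\int_0^x\rho\,dy$. It vanishes at both ends, and $J=-\partial_tn$.
Setting $n=0$ on the negative axis and integrating by parts, we have
$\sqrt x\,J=\Lambda n$, where
\begin{equation}
\Lambda n(x):=\PV\int_{-\infty}^{\infty}dy\,\frac{n(x)-n(y)}{(x-y)^2}
=\int_0^\infty dh\,\frac{2n(x)-n(x+h)-n(x-h)}{h^2}.
\label{Lam}
\end{equation}
The last integral converges absolutely if $n$ is bounded and is $C^2$ near $x$.

Let $\Int(x,y,t)$ be the equilibrium covariance of the number of levels below
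$x$ at time $t$ with the number below $y$ at time $0$. The density-density
correlator is $\partial_x\partial_y\Int$. The covariance of a linear statistic
$\sum_jQ(x_j)$ at the two times is
\begin{equation}
\Var[Q,t]=\int_0^\infty dx\int_0^\infty dy\;Q'(x)\,Q'(y)\,\Int(x,y,t).
\label{vardef}
\end{equation}
Call $Q$ a test function if $Q'$ is smooth with compact support in
$(0,\infty)$, and put
\begin{equation}
n(x,t)=\int_0^\infty dy\;\Int(x,y,t)\,Q'(y).
\label{nQ}
\end{equation}
Adding $\epsilon Q$ to $u$ changes the mean number of levels below $x$ by
$\epsilon\beta\,n(x,0)$, to first order \cite{Been}. The equilibrium condition
$\partial_x\Psi=0$ then requires $\beta\Lambda n(\cdot,0)=Q'$. The problem of
\cite{EC} is therefore the following.

\medskip\noindent
{\it Find a kernel $\Int$, locally integrable in $y$, such that for every test
function $Q$ the function $(\ref{nQ})$ satisfies}
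\begin{align}
\sqrt x\,\partial_tn&=-\Lambda n\qquad(x,t>0),\label{P1}\\
n(0,t)&=n(\infty,t)=0,\label{P2}\\
\beta\,\Lambda n(\cdot,0)&=Q'.\label{P3}
\end{align}
{\it Here $n$ is to be continuous on $[0,\infty]\times[0,\infty)$, $C^2$ in
$x$ for $0<x<\infty$, and differentiable in $t$ for $t>0$.}

\medskip\noindent
No approximation is made from this point on.

There is at most one solution. Suppose that the difference $d$ of two solutions
of Eqs.~(\ref{P1})--(\ref{P3}) has a positive maximum on
$[0,\infty]\times[0,t_0]$, at the point $(x,t)$. Then $0<x<\infty$, and
$\Lambda d(x,t)>0$ by Eq.~(\ref{Lam}). If $t=0$ this contradicts
Eq.~(\ref{P3}). If $t>0$ it contradicts Eq.~(\ref{P1}), since
$\partial_td\geq0$ there. The same applies to $-d$, so $d=0$. As $Q$ is
arbitrary, $\Int(x,y,t)$ is determined for almost every $y$.

To evaluate $\Lambda$ we use Cauchy's theorem. Let $U(a)$ be bounded and smooth
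on $\re a\geq0$, analytic in the interior, and real for $a\geq0$. Then
\begin{equation}
n(x)=\im U(-i\sqrt x)\quad\mbox{implies}\quad
\Lambda n(x)=-\frac{\pi}{2\sqrt x}\,\im U'(-i\sqrt x).
\label{cauchy}
\end{equation}
Indeed, $V(z)=U(-i\sqrt z)$ is bounded and analytic in the upper half-plane,
and real on the negative axis. Integration around a large half-disc, indented
at $x>0$, gives
$$
\PV\int_{-\infty}^\infty dy\,\frac{V(x)-V(y)}{(x-y)^2}=-\pi iV'(x)
=-\frac{\pi}{2\sqrt x}\,U'(-i\sqrt x),
$$
and Eq.~(\ref{cauchy}) is the imaginary part of this.

\head{3 Hard edge correlations.}
We now construct the modes, prove that they are complete, and superpose them.
The results are Eqs.~(\ref{int}) and (\ref{var}).

A mode decaying as $\e^{-\lambda t}$ obeys $\Lambda n=\lambda\sqrt x\,n$. By
Eq.~(\ref{cauchy}) this says that $U'-(2\lambda/\pi)a^2U$ is real on the
imaginary axis. The easiest way to arrange this is to make it a real constant.
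So let $\kappa=\Gamma(4/3)=\int_0^\infty\e^{-r^3}dr$, and define the entire
function
\begin{equation}
G(a):=\frac{\e^{a^3}}{\kappa}\int_a^\infty dr\,\e^{-r^3}
=\frac1\kappa\int_0^\infty dr\,\e^{-r^3-3ar^2-3a^2r}.
\label{G}
\end{equation}
It satisfies
\begin{equation}
G'(a)=3a^2G(a)-1/\kappa,\qquad G(0)=1.
\label{ode}
\end{equation}

This function is bounded on $\re a\geq0$. For $|\arg a|\leq\pi/6$ the second
integral in Eq.~(\ref{G}) gives $|G|\leq1$. In the rest of the half-plane
$a^3=\omega R^3$ with $R=|a|$, $|\omega|=1$ and $\re\omega\leq0$, and the first
integral gives
$$
|G(a)|\leq1+\frac1\kappa\left|\int_0^Rdr\,\e^{\omega(R^3-r^3)}\right|.
$$
The range $r\leq1$ contributes at most $1$ to this integral. The range $r\geq1$
contributes at most $2/3$, by one partial integration.

We may therefore apply Eq.~(\ref{cauchy}) to $U(a)=G(sa)$, $s>0$. With
\begin{equation}
f(w):=\im G(-iw)=\sin w^3+\frac1\kappa\int_0^wdr\,\cos(w^3-r^3),
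\qquad\lambda:=\frac{3\pi}2s^3,
\label{f}
\end{equation}
Eq.~(\ref{ode}) gives
\begin{equation}
\Lambda\bigl[f(s\sqrt x)\bigr]=\lambda\sqrt x\,f(s\sqrt x).
\label{mode}
\end{equation}
The function $f$ is bounded, and $f(0)=0$. It also has a bounded primitive.
This follows by partial integration from $f=-g'/(3w^2)$, where
$g(w)=\re G(-iw)$ is bounded.

We turn to completeness. On the positive axis $G$ decreases from $1$ to $0$, so
$G'$ is integrable there. The substitution $a=\theta r$ in Eq.~(\ref{G}) leads
to a beta integral,
\begin{equation}
\int_0^\infty da\,G(a)
=\frac1\kappa\int_0^1d\theta\int_0^\infty dr\,r\,\e^{-(1-\theta^3)r^3}
=\frac{\Gamma(2/3)}{3\kappa}\int_0^1\frac{d\theta}{(1-\theta^3)^{2/3}}
=\frac{\Gamma(1/3)^2}{9\kappa}=\kappa.
\label{area}
\end{equation}
For $a,b>0$ let
$$
I_1=\int_0^\infty ds\,G'(sa)\,G(sb),\qquad
I_2=\int_0^\infty ds\,G(sa)\,G'(sb).
$$
Then
\begin{align*}
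aI_1+bI_2&=\bigl[G(sa)G(sb)\bigr]_{s=0}^{s=\infty}=-1,\\
b^2I_1-a^2I_2&=\frac1\kappa\int_0^\infty ds\,\bigl[a^2G(sa)-b^2G(sb)\bigr]=a-b,
\end{align*}
where the second line uses Eqs.~(\ref{ode}) and (\ref{area}). Eliminating $I_2$
gives $(a^3+b^3)I_1=-(a^2-ab+b^2)$, that is,
\begin{equation}
\int_0^\infty ds\,G'(sa)\,G(sb)=-\frac1{a+b}.
\label{key}
\end{equation}
Since $G$ is bounded, both sides are analytic in $\re b>0$ and continuous up to
the boundary. We may thus put $b=-i\sqrt y$ and take imaginary parts:
\begin{equation}
\int_0^\infty ds\,G'(sa)\,f(s\sqrt y)=-\frac{\sqrt y}{y+a^2}.
\label{key2}
\end{equation}

Now let $Q$ be a test function and put
\begin{equation}
\Qt(s):=\int_0^\infty dy\,Q'(y)\,f(s\sqrt y).
\label{Qt}
\end{equation}
This is $O(s)$ as $s\to0$ because $f(0)=0$. It is $O(1/s)$ as $s\to\infty$ by
partial integration, because $f$ has a bounded primitive. Hence $\Qt(s)/s$ is
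integrable. We claim that the solution of Eqs.~(\ref{P1})--(\ref{P3}) is
\begin{equation}
n(x,t)=\frac2{\beta\pi^2}\int_0^\infty\frac{ds}s\,
\e^{-\lambda t}f(s\sqrt x)\,\Qt(s).
\label{sol}
\end{equation}

Eq.~(\ref{P1}) follows from Eq.~(\ref{mode}). For $t>0$ we may differentiate,
and apply the second form of Eq.~(\ref{Lam}), under the integral sign. This is
because $f$ is bounded and its derivatives grow at most polynomially, by
Eq.~(\ref{ode}).

For Eq.~(\ref{P2}), note that for any integrable $\psi$ the function
$\int_0^\infty ds\,\psi(s)f(s\sqrt x)$ is continuous on $[0,\infty]$ and zero
at both ends. For step functions $\psi$ this follows from the properties of $f$
just listed, and the general case is a uniform limit of these. Now
$\psi=\e^{-\lambda t}\Qt/s$ depends continuously on $t\geq0$ in $L^1$. So $n$
is jointly continuous and obeys Eq.~(\ref{P2}). The choice
$\psi=\lambda\e^{-\lambda t}\Qt/s$ shows that for $t>0$ the flux
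$-\partial_tn$ also tends to zero at both ends.

For Eq.~(\ref{P3}), write $\beta n(x,0)=\im U(-i\sqrt x)$ with
$$
U(a)=\frac2{\pi^2}\int_0^\infty\frac{ds}s\,G(sa)\,\Qt(s).
$$
This function is bounded and continuous on $\re a\geq0$, analytic inside, and
real for $a\geq0$. For $a>0$, Eq.~(\ref{key2}) gives
\begin{equation}
U'(a)=\frac2{\pi^2}\int_0^\infty ds\,G'(sa)\,\Qt(s)
=-\frac2{\pi^2}\int_0^\infty dy\,\frac{\sqrt y\,Q'(y)}{y+a^2}.
\label{Uprime}
\end{equation}
Fubini's theorem justifies both steps, as $f$ is bounded and
$\int_0^\infty ds\,|G'(sa)|=1/a$. By analytic continuation the last expression
equals $U'(a)$ throughout $\re a>0$. It is the Cauchy integral, at the point
$-a^2$, of a smooth density with compact support. It therefore extends smoothly
to the imaginary axis, where Plemelj's formula gives
$\im U'(-i\sqrt x)=-(2/\pi)\sqrt x\,Q'(x)$. By Eq.~(\ref{cauchy}) this is
Eq.~(\ref{P3}), and the claim is proved.

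Inserting Eq.~(\ref{Qt}) into Eq.~(\ref{sol}), we read off the kernel for
$t>0$:
\begin{align}
\Int(x,y,t)&=\frac2{\beta\pi^2}\int_0^\infty\frac{ds}s\,
\e^{-\lambda t}f(s\sqrt x)\,f(s\sqrt y)\nonumber\\
&=\frac1{3\pi\beta}\int_0^\infty\frac{d\lambda}{\lambda^2}\,
\e^{-\lambda t}\,\Phi(x,\lambda)\,\Phi(y,\lambda).
\label{int}
\end{align}
The integrals converge absolutely. In the second line
$\Phi(x,\lambda):=\sqrt{2\lambda/\pi}\,f(s\sqrt x)$, and Appendix~A shows that
\begin{equation}
\Phi(x,\lambda)=\int_0^\infty dk\,\sin(k\sqrt x)\,\sqrt k\,
J_{1/3}\!\left(\frac23\sqrt{\frac{\pi}{2\lambda}}\,k^{3/2}\right).
\label{Phi}
\end{equation}
At $t=0$, integrating Eq.~(\ref{Uprime}) gives (Appendix~B)
\begin{equation}
\Int(x,y,0)=\frac1{\beta\pi^2}
\ln\left|\frac{\sqrt x+\sqrt y}{\sqrt x-\sqrt y}\right|.
\label{int0}
\end{equation}
Finally, multiply Eq.~(\ref{sol}) by $Q'(x)$ and integrate. For all $t\geq0$,
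\begin{align}
\Var[Q,t]&=\frac2{\beta\pi^2}\int_0^\infty\frac{ds}s\,
\e^{-\lambda t}\,\Qt(s)^2\nonumber\\
&=\frac1{3\pi\beta}\int_0^\infty\frac{d\lambda}{\lambda^2}\,\e^{-\lambda t}
\left[\int_0^\infty dx\,Q'(x)\,\Phi(x,\lambda)\right]^2.
\label{var}
\end{align}

The restriction to test functions is removed in two steps, at fixed $t$. First,
if $Q'$ is bounded with compact support in $(0,\infty)$, approximate it by
mollified functions $Q_j'$. Second, if we know only that Eq.~(\ref{vardef})
converges absolutely, let $Q_j'$ equal $Q'$ where $1/j<x<j$ and $|Q'|<j$, and
zero elsewhere. In each step dominated convergence gives
$\Var[Q_j,t]\to\Var[Q,t]$ and $\Var[Q_j-Q_k,t]\to0$. By the case already
proved, $\Qt_j$ converges in $L^2(\e^{-\lambda t}ds/s)$, and Eq.~(\ref{var})
passes to the limit. The limit of $\Qt_j$ is the integral (\ref{Qt}) if that
converges absolutely, and serves as its definition otherwise. We have arrived
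at the main result of \cite{EC}.\footnote{Eqs.~(47) and (50) of \cite{EC}
combine to give our Eq.~(\ref{int}) with the opposite overall sign. That sign
comes from the initial condition printed there, which is the negative of
Eq.~(\ref{int0}) and would make variances negative. In Eq.~(51) of \cite{EC}
the sign should likewise be reversed, and the integrated mode normalized as
$F=\sqrt\pi\,\Phi$. The application in Section~4 of \cite{EC} agrees with our
sign and normalization.}

\medskip\noindent
{\bf Theorem.} {\it For every $\beta>0$ the problem
$(\ref{P1})$--$(\ref{P3})$ has exactly one solution $\Int$, up to null sets in
$y$. It is given by Eqs.~$(\ref{int})$ and $(\ref{Phi})$ for $t>0$, and by
Eq.~$(\ref{int0})$ for $t=0$. Eq.~$(\ref{var})$ holds for every $t\geq0$ and
every real, locally absolutely continuous $Q$ for which Eq.~$(\ref{vardef})$
converges absolutely, the inner integral being taken as a limit in the mean
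when necessary.}

\head{4 Variance of the conductance.}
The Landauer conductance corresponds to $Q(x)=1/(1+x)$. Here
Eq.~(\ref{vardef}) converges absolutely, by Eq.~(\ref{int0}) at $t=0$ and by
the bound $|\Int|\leq C_t\sqrt x$ for $t>0$. Since $f$ is odd, closing the
contour in the upper half-plane gives
$$
\Qt(s)=-\im\int_{-\infty}^\infty dw\,\frac{w\,G(-isw)}{(1+w^2)^2}
=\frac\pi2\,s\,G'(s).
$$
Hence, with $T=3\pi t/2$,
\begin{equation}
\Var\left[\frac1{1+x},t\right]
=\frac1{2\beta}\int_0^\infty ds\,s\,G'(s)^2\,\e^{-Ts^3}.
\end{equation}
Differentiating Eq.~(\ref{key}) in $b$ at $a=b=1$ gives
$\int_0^\infty ds\,s\,G'(s)^2=1/4$. So the variance at $t=0$ is $1/(8\beta)$,
as in \cite{Been}. For large $t$ we use Eq.~(\ref{ode}), which gives
$G'(s)=-1/\kappa+3s^2-3s^3/\kappa+O(s^5)$. Integrating term by term,
\begin{equation}
\Var\left[\frac1{1+x},t\right]=\frac1{6\beta}\left[
\frac{\Gamma(2/3)}{\kappa^2T^{2/3}}-\frac6{T^{4/3}}
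+\frac{6\,\Gamma(5/3)}{\kappa^2T^{5/3}}+\frac9{T^2}+O(T^{-7/3})\right].
\end{equation}
For $\beta=2$ the coefficients of $t^{-2/3}$, $t^{-4/3}$, $t^{-5/3}$ and
$t^{-2}$ are $0.05035$, $-0.06329$, $0.04273\ldots$ and $0.03377$, in agreement
with \cite{EC}.

\appendix
\section{Bessel form of the modes}
Here we prove Eq.~(\ref{Phi}). Let $\mu=\pi/(2\lambda)=1/(3s^3)$ and
$\varphi(k)=\sqrt k\,J_{1/3}(\frac23\sqrt\mu\,k^{3/2})$. The differential
equation, power series and large argument expansion of $J_{1/3}$ \cite{Watson}
give
$$
\varphi''=-\mu k\varphi,\qquad\varphi(0)=0,\qquad
\varphi'(0)=\frac1{\kappa\sqrt{3s}},
$$
$$
\varphi(k)=Ck^{-1/4}\cos\left(\tfrac23\sqrt\mu\,k^{3/2}-\tfrac{5\pi}{12}\right)
+O(k^{-7/4}),\qquad k\to\infty.
$$
For $\re a>0$ the Laplace transform
$\ell(a)=\int_0^\infty dk\,\e^{-ak}\varphi(k)$ therefore obeys
$\mu\ell'=a^2\ell-\varphi'(0)$. By Eq.~(\ref{ode}), so does
$\sqrt{3s^3}\,G(sa)$. The difference is a multiple of $\e^{s^3a^3}$ that stays
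bounded as $a\to+\infty$, so it is zero. Thus
\begin{equation}
\int_0^\infty dk\,\e^{-ak}\varphi(k)=\sqrt{2\lambda/\pi}\;G(sa).
\end{equation}
At $a=-i\sqrt x$ the left side converges as an improper integral, by one
partial integration of the leading term of $\varphi$. By Abel's theorem we may
put $a=\epsilon-i\sqrt x$ and let $\epsilon\downarrow0$. The imaginary part of
the result is Eq.~(\ref{Phi}).

\section{The equal time correlator}
By Eq.~(\ref{Uprime}), $U(a)$ differs by a real constant from
$(2/\pi^2)\int_0^\infty dy\,Q'(y)\arctan(\sqrt y/a)$. At $a=\epsilon-i\sqrt x$,
$$
\im\arctan\frac{\sqrt y}a
=\frac14\ln\frac{\epsilon^2+(\sqrt x+\sqrt y)^2}
{\epsilon^2+(\sqrt x-\sqrt y)^2},
$$
which increases to a locally integrable limit as $\epsilon\downarrow0$. Since
$\beta n(x,0)=\im U(-i\sqrt x)$, this proves Eq.~(\ref{int0}).

One may instead impose the static response condition on a finite support
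$(0,B)$ and let $B\to\infty$ afterwards, which is the order followed in
\cite{EC}. The answer is the same. The condition is then $\beta\Lambda n=Q'$ on
$(0,B)$, with $n$ continuous and zero outside that interval. It has at most one
solution, by the maximum argument of Section~2. The map $m(x)=Bx/(B-x)$ takes
$(0,B)$ onto $(0,\infty)$ and preserves $dx\,dy/(x-y)^2$, so
$\Lambda(n\circ m)=m'\cdot(\Lambda n)\circ m$. The kernel on $(0,B)$ is
therefore $\Int(m(x),m(y),0)$. It depends on the potential only through $B$,
and tends to Eq.~(\ref{int0}) as $B\to\infty$.

\end{document}
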